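# The Exact Error Probability of BIC Tuning for Penalized Likelihood Estimation of a Large Inverse Covariance Matrix

Claude

*Autonomous unpublished manuscript*

*Abstract:* The edges of a Gaussian graphical model can be estimated by SCAD-penalized likelihood. Gao, Pu, Wu and Xu (2009) showed that choosing the tuning parameter by BIC recovers the graph when the dimension $p$ is fixed. We determine the error probability of this procedure in high dimensions. If the criterion charges $\alpha=o(\log p)$ per edge, then under regularity conditions it selects a wrong graph with probability $(1+o(1))q$, where $q$ is the smallest positive root of $q=e^{-\alpha(1-q)/2}$. This law depends on neither the graph nor the covariance matrix. In particular, the unmodified BIC errs with probability $(1+o(1))n^{-1/2}$ when $p$ grows faster than every power of $n$. For bounded degrees it remains consistent until $\log p$ is almost $n^{1/3}$. The graph need not be decomposable, and it may have far more than $n$ edges.

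*Key words and phrases:* BIC; Error probability; Gaussian graphical model; High dimension; Random walk; SCAD.

## 1. Introduction

Two coordinates of a $p$-variate normal vector are conditionally independent, given the others, exactly when the corresponding entry of the inverse covariance matrix $C_0=\Sigma^{-1}$ vanishes (Dempster, 1972). The nonzero off-diagonal entries define a graph $G_T$, which is to be recovered from $n$ observations.

Yuan and Lin (2007) and Friedman, Hastie and Tibshirani (2008) approached this problem through the $L_1$-penalized likelihood. Fan, Feng and Wu (2009) used the smoothly clipped absolute deviation (SCAD) penalty of Fan and Li (2001). Loh and Wainwright (2017) showed that such penalties recover the graph in high dimensions without an incoherence condition, at a tuning parameter that depends on unknown constants.

Following Wang, Li and Tsai (2007), Gao, Pu, Wu and Xu (2009) proved that the Bayesian information criterion (BIC) tunes SCAD consistently for fixed $p$; see also Lian (2009). Results for growing $p$ have generally increased the charge of $\log n$ per edge.

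- Gao et al. (2012) add a penalty term and confine the true edges to a bounded set.
- Foygel and Drton (2010) charge $\log n+4\gamma\log p$ and compare maximized likelihoods of decomposable graphs. Their conditions force $p$ and the number of edges to be $o(n)$.
- In regression, Chen and Chen (2008), Fan and Tang (2013) and Wang, Kim and Li (2013) use charges of order at least $\log p$ when $p$ is large.

More recently, Lyu, Kolar and Aragam (2026) obtained consistency for polynomially growing $p$ by following approximate cross-validation with a testing step. These results give sufficient conditions for consistency, but not the size of the error probability.

We study the criterion of Gao et al. (2009), with a general charge $\alpha$ per edge, and prove in Theorem 2.8 that
$$
\Pr(\text{a wrong graph is selected})=(1+o(1))\,q(\alpha).
$$
Here $q(\alpha)$ is the smallest positive root of $q=e^{-\alpha(1-q)/2}$, that is, the extinction probability of a branching process with Poisson$(\alpha/2)$ offspring. It equals $1$ for $\alpha\le2$, so AIC is exactly critical. Further, $q(4)\approx0.203$ and $q(\alpha)\sim e^{-\alpha/2}$ as $\alpha\to\infty$. The theorem also shows that BIC needs no $\log p$ correction, even when $p$ is exponential in a power of $n$.

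The reason is that this criterion evaluates the likelihood at the penalized estimate. A false edge with standardized score $z$, shrunk at threshold $t$, reduces the deviance by about $z^2-t^2$, whereas refitting would reduce it by $z^2$. The largest values of $z^2$ are of order $\log p$, but the gaps between them are of order one.

Exponential limits for such gaps were found by Lockhart, Taylor, Tibshirani and Tibshirani (2014) for the LASSO. G'Sell, Taylor and Tibshirani (2013) found them for the graphical LASSO with the signal on a fixed number of vertices, relying on a conjecture after the first gap. Random walks describe overfitting among nested models in Shibata (1976) and Woodroofe (1982). Here we must treat a general sparse graph, control the whole path, and approximate vanishing probabilities with small relative error. The main tool is a linear transformation of the data that moves the largest scores and leaves their competitors almost unchanged.

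Section 2.1 gives the procedure and the conditions. Section 2.2 treats large tuning parameters, Section 2.3 studies the scores of the absent edges, and Section 2.4 derives the error probability. Section 3 discusses the conditions and recovers the theorem for fixed $p$.

## 2.1. Penalized Likelihood Estimation and the Criterion

Let $X_1,\dots,X_n$ be independent normal vectors with a common unknown mean and covariance $\Sigma$. Put $\bar A=n^{-1}\sum_l(X_l-\bar X)(X_l-\bar X)'$ and
$$
\mathcal L(C)=-\log\det C+\operatorname{tr}(C\bar A),\qquad Q_\lambda(C)=\mathcal L(C)+\sum_{i\ne j}p_\lambda(|C_{ij}|).
$$
The SCAD penalty has $p_\lambda(0)=0$ and $p_\lambda'(x)=\min\{\lambda,(a\lambda-x)_+/(a-1)\}$, with $a>2$ fixed.

A positive definite $C$ is *stationary* for $Q_\lambda$ if $C^{-1}-\bar A$ has zero diagonal, and its $(i,j)$ entry equals $p'_\lambda(|C_{ij}|)\operatorname{sign}C_{ij}$ when $C_{ij}\neq0$ and lies in $[-\lambda,\lambda]$ otherwise. Every local minimizer is stationary. The likelihood is unbounded when $p>n$, so the search must be restricted. We call $C$ *admissible* if its graph has maximum degree at most a prescribed $D$.

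For each $\lambda\in[0,\lambda_{\max}]$, let the *fit* at $\lambda$ be any admissible stationary point, and skip $\lambda$ if there is none. Our results hold however these choices are made. The selected fit minimizes
$$
IC(C)=n\mathcal L(C)+\alpha\,\#\{i<j:C_{ij}\ne0\},\qquad \alpha=\alpha_n>0.
$$
For $\alpha=\log n$ this is $n$ times the BIC of Gao et al. (2009). Selection *succeeds* if the minimum is attained and every minimizing fit has graph $G_T$. Let $P_{\rm err}$ be the probability that it does not succeed.

We write $|\cdot|_r$ for the entrywise $\ell_r$ norm, $\|\cdot\|$ for the spectral norm, $\|\cdot\|_\infty$ for the largest absolute row sum, and $\langle\cdot,\cdot\rangle$ for the trace inner product. Let $S$ be the set of nonzero positions of $C_0$, including the diagonal, and $J$ the set of unordered non-edges. Let $d\ge1$ bound the degrees of $G_T$, and let $\theta$ be the smallest absolute entry of $C_0$ on an edge ($\theta=\infty$ if there is no edge). The map $\Gamma N=\Sigma N\Sigma$ has matrix $\Sigma\otimes\Sigma$, whose block on $S$ is $\Gamma_{SS}$. The model, $D$ and $\lambda_{\max}$ may depend on $n$.

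**(C1)** $\|C_0\|$, $\|\Sigma\|_\infty$ and $\|\Gamma_{SS}^{-1}\|_\infty$ are at most a constant $K$.

**(C2)** $d\le D$, $D\sqrt d\,\lambda_{\max}\to0$, and $\min(\theta,\lambda_{\max})\ge M\sqrt{(\alpha+\log p)/n}$ for a sufficiently large constant $M=M(K,a)$.

**(C3)** $p\to\infty$, $D=o(p)$ and $D-d\to\infty$.

**(C4)** Either (i) $\limsup\|C_0\|^2<a$, or (ii) admissibility also requires that no off-diagonal $|C_{ij}|$ lies in $(\lambda,\,2\|C\|^2\lambda]$.

The two row-sum norms in (C1) are those of Ravikumar, Wainwright, Raskutti and Yu (2011), whose incoherence condition is not assumed. Condition (C4)(i) is weaker than $\limsup\|C_0\|^2<a-1$, the usual sufficient condition for local convexity. Option (ii) is a filter computed from the data, and it allows every $a>2$.

Throughout, $n$ is large and $c,c'$ are positive constants that may change between occurrences. The symbols $\lesssim$ and $\asymp$ hide constants depending on $K$, $a$ and the margin in (C4). All $o(\cdot)$ bounds are deterministic and uniform over fits.

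## 2.2. The Reference Fit and Large Tuning Parameters

We may take the mean to be zero. Put $W=n^{-1}\sum_lX_lX_l'-\Sigma$. From now on a single index $i$ or $j$ denotes a position in a matrix. For $b\in\mathbb R^J$, let $[b]$ be the symmetric matrix equal to $b$ on $J$ and to zero on $S$. Padding arrays on $S$ with zeros, define
$$
Vb=[b]-\Gamma_{SS}^{-1}(\Gamma[b])_S,\qquad \Pi N=N-\Gamma\,\Gamma_{SS}^{-1}N_S,\qquad Z=-\sqrt n\,(\Pi W)_J .
$$
The matrix $\Gamma Vb$ vanishes on $S$, so $\Gamma Vb=[Hb]$ for a matrix $H$. This matrix is symmetric, since $b_1'Hb_2=\frac12\langle Vb_1,\Gamma Vb_2\rangle$. Both $\Gamma$ and $\Gamma_{SS}^{-1}$ are symmetric with bounded row sums. Hence $V$, $\Pi$ and $H$ are bounded in every $\ell_r$ norm, $1\le r\le\infty$.

The identities $\langle Vb,N\rangle=\langle[b],\Pi N\rangle$ and $\langle Vb,\Sigma\rangle=\langle\Gamma Vb,C_0\rangle=0$ give
$$
b'Z=-\frac1{2\sqrt n}\sum_lX_l'(Vb)X_l,\qquad E\,b'Z=0,\qquad \operatorname{var}(b'Z)=b'Hb\asymp|b|_2^2. \tag{2.1}
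$$
We call $Z_j$ the score of the non-edge $j$. Its variance is $h_j=H_{jj}\asymp1$.

In this subsection we assume only (C1) and (C2), and $L\to\infty$ is any sequence with $\log p\le L\le\alpha+\log p$. Then $d^2L=o(n)$.

**Lemma 2.1.** *With probability $1-O(e^{-L})$, the following hold. We have $|W|_\infty\lesssim\sqrt{L/n}$. The maximum likelihood estimator $\tilde C$ under $G_T$ exists, the matrix $z=\sqrt n(\tilde C^{-1}-\bar A)$ vanishes on $S$, and*
$$
|\tilde C-C_0|_\infty\lesssim\sqrt{L/n},\qquad |z|_\infty\lesssim\sqrt L,\qquad \max_{j\in J}|z_j-Z_j|\lesssim dL/\sqrt n .
$$
*Every fit $C$ satisfies $\|C-C_0\|=o(1)$.*

*Proof.* Bernstein's inequality, the normal tail bound and a union bound give $|W|_\infty+|\bar X|_\infty\lesssim\sqrt{L/n}$ with the stated probability. The rest is deterministic.

We use the fixed-point argument of Ravikumar et al. (2011). Consider the symmetric matrices $\Theta$ supported on $S$ with $|\Theta|_\infty\le2K|\bar A-\Sigma|_\infty$. The Neumann series gives
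$$
(C_0+\Theta)^{-1}=\Sigma-\Gamma\Theta+N(\Theta),\qquad |N(\Theta)|_\infty\lesssim d|\Theta|_\infty^2 .
$$
Thus $\Theta\mapsto\Gamma_{SS}^{-1}(N(\Theta)+\Sigma-\bar A)_S$ maps this set continuously into itself and has a fixed point. There, $\tilde C=C_0+\Theta$ is positive definite and solves the likelihood equations on $S$. Moreover $z=\sqrt n\,\Pi(N(\Theta)-W+\bar X\bar X')$, which proves the three bounds.

A fit has $|C^{-1}-\Sigma|_\infty\lesssim\lambda_{\max}$ by stationarity, and $\Sigma(C-C_0)=(\Sigma-C^{-1})C$. A column $x$ of $C-C_0$ has at most $3D$ nonzero entries, and the columns of $C_0$ have $\ell_1$ norm $O(\sqrt d)$. Therefore
$$
|x|_1^2/D\lesssim x'\Sigma x\lesssim\lambda_{\max}|x|_1(\sqrt d+|x|_1).
$$
It follows that $\|C-C_0\|\le\|C-C_0\|_\infty\lesssim D\sqrt d\,\lambda_{\max}\to0$. ∎

Work on this event, and regard $z$ also as a vector indexed by $J$. For a fit $C$ at $\lambda$, put
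$$
t=\sqrt n\lambda,\qquad B=\sqrt n(C-\tilde C),\qquad b=B_J,\qquad \Delta=n\mathcal L(\tilde C)-n\mathcal L(C).
$$
Let $F=\{j\in J:b_j\ne0\}$ be the set of false edges, let $k=|F|$, and let $m$ be the number of missed true edges. By (C2), $\tilde C$ is at least $\theta/2$ in absolute value on true edges. Hence
$$
IC(C)-IC(\tilde C)=\alpha(k-m)-\Delta,\qquad m\lesssim|B|_2^2/(n\theta^2). \tag{2.2}
$$
Put $\epsilon_C=\|C-C_0\|+\|\tilde C-C_0\|=o(1)$. Taylor's formula and the identity $C^{-1}-\tilde C^{-1}=-\tilde C^{-1}BC^{-1}/\sqrt n$ give
$$
\Delta=2z'b-\tfrac12\langle B,\Gamma B\rangle+O(\epsilon_C|B|_2^2), \tag{2.3}
$$
$$
g:=\sqrt n(C^{-1}-\bar A)=z-\Gamma B-R,\qquad |R|_2\lesssim\epsilon_C|B|_2. \tag{2.4}
$$
Note that $\langle B,\Gamma B\rangle\ge\|C_0\|^{-2}|B|_2^2$.

We choose a large constant $M_1=M_1(K)$ with $|z|_\infty\le M_1\sqrt L/2$. We then take $M$ large, so that in particular $\sqrt n\theta/4>\max(a,3K^2)M_1\sqrt L$. The penalty is flat beyond $a\lambda$, so for $t\le M_1\sqrt L$ and every true edge $i$,
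$$
g_i\ne0\quad\text{implies}\quad|B_i|\ge\sqrt n\theta/4. \tag{2.5}
$$

**Lemma 2.2.** *On the event of Lemma 2.1, the fit at $t=M_1\sqrt L$ exists and equals $\tilde C$. Every fit $C\neq\tilde C$ with $t\ge M_1\sqrt L$ has $IC(C)>IC(\tilde C)$.*

*Proof.* At $t=M_1\sqrt L$, the matrix $\tilde C$ is stationary and admissible, with or without the filter. For any fit at this $t$, (2.4) gives
$$
(K^{-2}-o(1))|B|_2^2\le\langle B,z-g\rangle .
$$
On the right, diagonal entries contribute zero, and non-edges with $|B_i|\le t$ contribute at most zero. Any other non-edge contributes at most $(|z|_\infty/t)B_i^2$. A true edge contributes at most $4tB_i^2/(\sqrt n\theta)$, by (2.5). Both coefficients are below $K^{-2}/2$ when $M_1$ and $M/M_1$ are large. Hence $B=0$.

Now let $t\ge M_1\sqrt L$ and $j\in F$. Either $|b_j|>t$, or $|g_j|=t$ and then $|(\Gamma B+R)_j|\ge t/2$. Thus $kt^2\lesssim|B|_2^2$, and
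$$
z'b\le|z|_\infty\sqrt k\,|b|_2\lesssim|B|_2^2/M_1 .
$$
For large $M_1$, (2.3) yields $\Delta\le-|B|_2^2/(4K^2)$. Finally $\alpha m\lesssim|B|_2^2/M^2$, so (2.2) completes the proof. ∎

## 2.3. The Scores of the Absent Edges

Assume (C1)–(C3) and put $L=\log p$. Let $u$ be any sequence with
$$
\log L\le u=o(L),\qquad d\,u^7L^{3/2}=o(\sqrt n). \tag{2.6}
$$
The letter $\eta$ denotes a positive deterministic sequence of order $o(L^{-1/2})$, which we enlarge finitely many times. On the event of Lemma 2.1, $|z-Z|_\infty\le\eta$.

We use two classical results.

- *Cramér's theorem* (Petrov, 1975, Chapter VIII). Consider a standardized sum of $n$ i.i.d. variables whose standardized summands have a uniformly bounded exponential moment. Each of its tails at $x$ is $(1+o(1))(1-\Phi(x))$, uniformly for $0\le x\le o(n^{1/6})$. This applies uniformly to all $b'Z$, because the summands in (2.1) are centered Gaussian quadratic forms.
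- *Pisier's inequality* (Pisier, 1986). A locally Lipschitz function $f$ of a standard normal vector satisfies $\|f-Ef\|_{L^r}\lesssim\sqrt r\,\big\||\nabla f|_2\big\|_{L^r}$ for $r\ge2$, with an absolute constant.

For $s\ge0$, put $\pi_j(s)=2\{1-\Phi(s/\sqrt{h_j})\}$ and $\mu(s)=\sum_{j\in J}\pi_j(s)$. The normal hazard rate satisfies
$$
\max(c,\,s/h_j)\le-\pi_j'(s)/\pi_j(s)\lesssim\max(1,s). \tag{2.7}
$$
Define $s_0<s_1<s_2$ by
$$
\mu(s_0)=k_0:=Lu^6,\qquad\mu(s_1)=Lu^2,\qquad\mu(s_2)=e^{-u}.
$$
Since $|J|\asymp p^2$, all three levels are of order $\sqrt L$. By (2.7), $s_2-s_0\lesssim u/\sqrt L$. We measure the interaction between large scores by
$$
Y(s)=\sum_{i\ne j\in J}|H_{ij}|\,1(|Z_i|>s,\ |Z_j|>s).
$$

**Lemma 2.3.** *Fix a sufficiently small $\delta>0$. There is an event $\mathcal G$ of probability $1-O(e^{-u})$ on which the conclusions of Lemma 2.1 hold, together with the following.*

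*(a) The $|Z_j|$ are distinct and at most $s_2$.*

*(b) For the weights $\omega_j=1$ and $\omega_j=1/h_j$, uniformly in $0\le s\le s_1$,*
$$
\sum_j\omega_j1(|Z_j|>s)=(1+o(1))\sum_j\omega_j\pi_j(s).
$$
*The same holds with $z$ in place of $Z$.*

*(c) $Y((1-\delta)s_0)\le p^{-c}$.*

*Moreover, for any deterministic $t_0\to\infty$, with probability tending to one,*
$$
Y((1-\delta)t)\le\mu(t)/t\qquad\text{for all }t\in[t_0,s_0]. \tag{2.8}
$$

*Proof.* Ties have probability zero, so (a) follows from Cramér's theorem and a union bound.

If $i\ne j$ and $h_i\ge h_j$, then by (2.1)
$$
\operatorname{var}\{(Z_i\pm Z_j)/2\}=(h_i+h_j)/2-\operatorname{var}\{(Z_i\mp Z_j)/2\}\le h_i-c .
$$
When $|Z_i|$ and $|Z_j|$ both exceed $s$, so does one of $|Z_i\pm Z_j|/2$. For $s\le s_0$ this has probability $\lesssim e^{-cs^2}\pi_i(s)$. As $H$ has bounded row sums, $EY(s)\lesssim e^{-cs^2}\mu(s)$. For small $\delta$, (2.7) then gives
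$$
EY((1-\delta)t)\lesssim e^{-ct^2}\mu(t+1),\qquad 0\le t\le s_0 .
$$
Markov's inequality at $t=s_0$ proves (c), since $k_0$ and $e^u$ are $p^{o(1)}$. Markov's inequality at the integers from $\lfloor t_0\rfloor$ to $\lfloor s_0\rfloor$, with the monotonicity of $Y$ and $\mu$, proves (2.8).

For (b), denote the two sums by $N_\omega(s)$ and $\mu_\omega(s)$. Put $\kappa=u^{1/4}\sqrt L$ and, for $0\le s\le s_1+L^{-1/2}$,
$$
f(s)=\sum_j\omega_j\min\{1,e^{\kappa(|Z_j|-s)}\}=\int_0^\infty N_\omega(s-x/\kappa)e^{-x}\,dx .
$$
Cramér's theorem and (2.7) give $Ef=(1+o(1))\mu_\omega$. Also $\mu_\omega\gtrsim Lu^2$.

The vector $\varphi=\partial f/\partial Z$ satisfies $|\varphi|_1\le\kappa f$ and $|\varphi|_2^2\lesssim\kappa^2f$. By (2.1), the gradient of $f$ with respect to the standard normal vectors $\Sigma^{-1/2}X_l$ satisfies
$$
|\nabla f|_2^2=\operatorname{tr}\{(V\varphi)\Sigma(V\varphi)(\Sigma+W)\}\lesssim|\varphi|_2^2+|\varphi|_1^2|W|_\infty\lesssim\kappa^2(f+f^2|W|_\infty).
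$$
We have $f\lesssim p^2$. By Bernstein's inequality, $E\{|W|_\infty1(|W|_\infty>c'\sqrt{L/n})\}\le p^{-4}$ for large $c'$. Pisier's inequality with $r=2$ therefore gives
$$
\operatorname{var}f\lesssim\kappa^2(\mu_\omega+\sqrt{L/n}\,Ef^2)=o(Ef^2).
$$
Hence $f/\mu_\omega\to1$ in probability, at a rate that does not depend on $s$.

Next apply the inequality to $f_1=\log(f+\mu_\omega)$ with $r=3u$. Since $\big\||W|_\infty\big\|_{L^r}\lesssim\sqrt{L/n}$ for $r\le L$,
$$
\|f_1-Ef_1\|_{L^r}^2\lesssim u\kappa^2\big(\mu_\omega^{-1}+\sqrt{L/n}\big)\lesssim u^{-1/2}.
$$
Thus $|f_1-Ef_1|\lesssim u^{-1/4}$ outside an event of probability $e^{-3u}$. The convergence in probability identifies $Ef_1=\log(2\mu_\omega)+o(1)$.

A grid of mesh at most $1/\kappa$ needs at most $e^{2u}$ points, and $\mu_\omega$ changes by a factor $1+o(1)$ between neighbors. By monotonicity, $f=(1+o(1))\mu_\omega$ on the whole interval with probability $1-O(e^{-u})$. Now use
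$$
f(s+x)-e^{-\kappa x}f(s)\le N_\omega(s)\le f(s),\qquad x=u^{-1/8}L^{-1/2}.
$$
This proves (b) for $Z$ up to the level $s_1+\eta$. The statement for $z$ follows from $|z-Z|_\infty\le\eta$ and (2.7). ∎

Let $T_1>T_2>\cdots$ be the ordered $|Z_j|$, and let $J_k$ index the $k$ largest. Put
$$
\Xi_k=\sum_{j\in J_k}\frac{Z_j^2-T_{k+1}^2}{2h_j}.
$$
We shall see that $2\Xi_k$ approximates the largest reduction in deviance available from $k$ false edges. Let $(\Xi_k^\infty)$ be a random walk with independent standard exponential steps.

**Lemma 2.4.**

*(a) Uniformly in $1\le k\le2k_0$ and $\gamma>1$, $\Pr(\mathcal G,\ \Xi_k\ge\gamma k)\le(\gamma e^{1-\gamma+o(1)})^k$.*

*(b) Uniformly in $0\le y\le u$, $\Pr(\Xi_1\ge y)=(1+o(1))e^{-y}+O(e^{-u})$.*

*(c) For fixed $k$, $(\Xi_1,\dots,\Xi_k)$ converges in law to $(\Xi_1^\infty,\dots,\Xi_k^\infty)$.*

*Proof.* Write $T=T_{k+1}$. Let $x\in\mathbb R^k$ list the numbers $(Z_j^2-T^2)/(2h_j)$, $j\in J_k$, in a fixed order of $J$. Inequalities between vectors are coordinatewise. We show that, uniformly over $k\le2k_0$, $y\in[0,\infty)^k$ and families $\mathcal J$ of $k$-subsets of $J$,
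$$
\Pr(\mathcal G,\ J_k\in\mathcal J,\ x\ge y)\le e^{-|y|_1+o(k)}\Pr(J_k\in\mathcal J). \tag{2.9}
$$
We also show that for fixed $k$, uniformly over $y\in[0,u]^k$ and $\mathcal J$,
$$
\Pr(J_k\in\mathcal J,\ x\ge y)\ge e^{-|y|_1}\{\Pr(J_k\in\mathcal J)-o(1)\}. \tag{2.10}
$$
On $\mathcal G$, Lemma 2.3 and (2.7) give $s_0-c'/\sqrt L\le T\le s_2$ and $|x|_\infty\lesssim u$. We may therefore assume $|y|_\infty\lesssim u$.

*Step 1: transforming the data.* Fix a $k$-set $J'$ and a vector $\beta$ supported on it with $|\beta|_\infty\lesssim u/\sqrt L$. Then $|\beta|_1\lesssim u^7\sqrt L$ and $|\beta|_2^2\lesssim ku^2/L\lesssim u^8$. Define $\Lambda=(I+\Sigma(V\beta)/\sqrt n)^{-1/2}$ by its power series. Then
$$
\Lambda\Sigma\Lambda'=\Lambda^2\Sigma=(C_0+V\beta/\sqrt n)^{-1},\qquad\|\Lambda-I\|_\infty\lesssim|\beta|_1/\sqrt n .
$$
By (2.1), the law of the sample $(\Lambda X_l)$ has density $\exp(\beta'Z-\psi)$ with respect to the original law. Since $\langle V\beta,\Sigma\rangle=0$,
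$$
\psi=-\tfrac n2\log\det(I+\Sigma(V\beta)/\sqrt n)=\tfrac12\beta'H\beta+O(|\beta|_2^3/\sqrt n)=\tfrac12\beta'H\beta+o(k).
$$
If the transformation maps an event $\mathcal A$ into an event $\mathcal B$, then
$$
\Pr(\mathcal A)\le E\big(e^{\beta'Z-\psi}1_{\mathcal B}\big). \tag{2.11}
$$

The transformation replaces $W$ by $\Lambda W\Lambda'+\Lambda\Sigma\Lambda'-\Sigma$. On $\mathcal G$, the new scores $Z^\beta$ therefore satisfy
$$
|Z^\beta-Z-H\beta|_\infty\lesssim|\beta|_1\sqrt{L/n}+|\beta|_2^2/\sqrt n\lesssim u^7L/\sqrt n=o(L^{-1/2}).
$$
Suppose also that $J_k=J'$. If $|Z_j|>(1-\delta)s_0$, Lemma 2.3(c) gives $(H\beta)_j=h_j\beta_j+o(L^{-1/2})$. Every other score moves by $O(u/\sqrt L)=o(\sqrt L)$, and so stays below $T-1$ in absolute value. With $T^\beta=\max_{j\notin J'}|Z_j^\beta|$, we obtain
$$
|T^\beta-T|\le\eta,\qquad|Z_j^\beta-Z_j-h_j\beta_j|\le\eta\quad(j\in J'). \tag{2.12}
$$
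Likewise, $\psi=\frac12\sum_jh_j\beta_j^2+o(k)$ whenever $\mathcal G\cap\{J_k=J'\}$ is nonempty.

*Step 2: the upper bound.* Fix $J'$, signs $\sigma_j$ for $j\in J'$, and a level $s$. Let $\mathcal C$ be the event that $J_k=J'$, the scores on $J'$ have these signs, and $s\le T\le s+L^{-1/2}$. Let $\mathcal C^+$ be the same event with the interval extended by $\eta$ at both ends. Only choices with $\mathcal G\cap\mathcal C\neq\emptyset$ matter, and for them $s\asymp\sqrt L$.

Put $\ell_j=\sqrt{s^2+2h_jy_j}-s$. Then $\ell_j\lesssim u/\sqrt L$ and $(s\ell_j+\ell_j^2/2)/h_j=y_j$. The derivative of $\ell_j$ in $s$ is $O(u/L)=o(1)$, so
$$
\Big|\sqrt{s'^2+2h_jy_j}-s'-\ell_j\Big|\le\eta\qquad\text{if }|s'-s|\le2L^{-1/2}. \tag{2.13}
$$

Take $\beta_j=-\sigma_j(\ell_j-4\eta)/h_j$ and $\mathcal A=\mathcal G\cap\mathcal C\cap\{x\ge y\}$. On $\mathcal A$, (2.12) and (2.13) give $\sigma_jZ_j^\beta\ge T+2\eta>T^\beta$ for $j\in J'$. Thus $\mathcal A$ is mapped into $\mathcal B=\mathcal C^+\cap\{|Z|_\infty\le2s_2\}$. On $\mathcal B$,
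$$
\beta'Z-\psi\le-\sum_{j\in J'}(s\ell_j+\ell_j^2/2)/h_j+o(k)=-|y|_1+o(k).
$$
By (2.11), $\Pr(\mathcal A)\le e^{-|y|_1+o(k)}\Pr(\mathcal C^+)$. Sum over $J'\in\mathcal J$ and over the signs, and integrate over $s$. The two interval lengths have ratio $1+2\eta\sqrt L=1+o(1)$, and (2.9) follows.

*Step 3: the lower bound.* Let $k$ be fixed. Take $\beta_j=\sigma_j(\ell_j+4\eta)/h_j$ and $\mathcal A=\mathcal G\cap\mathcal C\cap\{|x|_\infty\le\sqrt{L/u}\}$. On $\mathcal A$, for $j\in J'$,
$$
T^\beta+\ell_j+2\eta\le\sigma_jZ_j^\beta\le s+\ell_j+c'u^{-1/2}.
$$
By (2.13), $\mathcal A$ is mapped into
$$
\mathcal B=\mathcal C^+\cap\{x\ge y\}\cap\{|Z_j|\le s+\ell_j+c'u^{-1/2}\text{ for }j\in J'\}.
$$
Since $\ell_ju^{-1/2}\lesssim\sqrt{u/L}\to0$, we have $\beta'Z-\psi\le|y|_1+o(1)$ on $\mathcal B$. Summing and integrating (2.11) as before gives
$$
\Pr\big(\mathcal G,\ J_k\in\mathcal J,\ |x|_\infty\le\sqrt{L/u}\big)\le e^{|y|_1+o(1)}\Pr(J_k\in\mathcal J,\ x\ge y).
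$$
By (2.9), the left side equals $\Pr(J_k\in\mathcal J)-o(1)$. This proves (2.10).

*Step 4: consequences.* Part (b) is the case $k=1$. For (a), let $0<\vartheta<1$ and write $e^{\vartheta x_j}=1+\int_0^\infty\vartheta e^{\vartheta y}1(x_j\ge y)\,dy$. Multiplying over $j$ and applying (2.9) to every term gives
$$
E(1_{\mathcal G}e^{\vartheta\Xi_k})\le e^{o(k)}(1-\vartheta)^{-k}.
$$
Markov's inequality with $\vartheta=1-1/\gamma$ proves (a).

For (c), the vector $(h_j)_{j\in J_k}$ is a function of $J_k$ and lies in a fixed compact subset of $(0,\infty)^k$. By (2.9) and (2.10), in every subsequential joint limit the $x_j$ are independent standard exponentials, independent of that vector. Let $\zeta_1\ge\dots\ge\zeta_k$ be the ordered values of $h_jx_j$, and put $\zeta_{k+1}=0$. For $l\le k$,
$$
\Xi_l=\sum_{j\in J_k}(h_jx_j-\zeta_{l+1})_+/h_j,
$$
which is continuous in $(h,x)$. With $\Xi_0=0$, the increments are
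$$
\Xi_l-\Xi_{l-1}=(\zeta_l-\zeta_{l+1})\sum_{j\in J_l}h_j^{-1}.
$$
In the limit, given $h$, the $h_jx_j$ are independent exponential lifetimes with rates $1/h_j$. Each increment is the time between successive deaths multiplied by the total rate of the survivors. By lack of memory, as in Rényi (1953), these products are independent standard exponentials. ∎

## 2.4. Error Probability of BIC with SCAD

Assume (C1)–(C4) and (2.6), and work on $\mathcal G$. We compare each fit with coordinatewise soft thresholding. For $j\in J$, put
$$
\xi_j=(|z_j|-t)_+,\qquad b_j^\circ=\operatorname{sign}(z_j)\xi_j/h_j,\qquad v_j=\sum_{i\ne j}H_{ji}b_i^\circ,\qquad\rho_j=v_j1(|z_j|+|v_j|>t).
$$
Let $B^\circ=Vb^\circ$, and let $B^{\sharp}$ retain only those entries of $B^\circ$ that exceed $\delta t$ in absolute value.

**Lemma 2.5.** *If $\delta$ is small enough, every fit with $t\le M_1\sqrt L$ satisfies*
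$$
|\xi|_2\lesssim|B|_2\lesssim|\xi_F|_2, \tag{2.14}
$$
$$
|B-B^\circ|_2\lesssim|\rho|_2+|B^\sharp|_2+|R|_2. \tag{2.15}
$$

*Proof.* Put $a_*=a$ under (C4)(i) and $a_*=\frac32\|C_0\|^2$ under (C4)(ii). In both cases $a_*^{-1}\le\|C_0\|^{-2}-c$. Define a symmetric matrix $w$ by $w_S=0$, $w_j=t\operatorname{sign}b_j$ on $F$, and $w_j=g_j$ on $J\setminus F$. Then $w_j$ is a subgradient of $t|\cdot|$ at $b_j$. We claim that
$$
z-\Gamma B-R=w+r,\qquad|r_i|\le a_*^{-1}|B_i|\,1(|B_i|>t). \tag{2.16}
$$
On the diagonal and on $J\setminus F$, $r$ is zero. On true edges the bound follows from (2.5) and $|g_i|\le t$. On $F$ we have $|r_j|=t-p_t'(|b_j|)$, which vanishes for $|b_j|\le t$ and is at most $\min(t,|b_j|/a)$. This settles case (i). In case (ii), $|b_j|>t$ implies $|b_j|>2\|C\|^2t\ge a_*t$, which proves the claim.

Taking the inner product of (2.16) with $B$ gives
$$
c|B|_2^2\le\langle B,z-w\rangle\le2\sum_{j\in F}\xi_j|b_j| .
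$$
Also $\xi_j\le|z_j-w_j|=|(\Gamma B+R+r)_j|$. These two bounds prove (2.14).

The matrix $z-\Gamma B^\circ$ vanishes on $S$ and has entries $z_j-h_jb_j^\circ-v_j$ on $J$. It therefore equals $w^\circ-[\rho]$, where $w^\circ_S=0$ and $w_j^\circ$ is a subgradient of $t|\cdot|$ at $b_j^\circ$. Put $U=B-B^\circ$. Monotonicity of subgradients gives $\langle U,w-w^\circ\rangle\ge0$. Subtracting the two equations and taking the inner product with $U$, we get
$$
\|C_0\|^{-2}|U|_2\le\sqrt2|\rho|_2+|R|_2+|r|_2 .
$$
If $|B_i|>t$ and $|B_i^\circ|\le\delta t$, then $|B_i|\le|U_i|/(1-\delta)$. Hence $|r|_2\le a_*^{-1}\{|U|_2/(1-\delta)+|B^\sharp|_2\}$. For small $\delta$ the term in $U$ can be absorbed on the left, which proves (2.15). ∎

We first treat small tuning parameters, which produce many false edges.

**Lemma 2.6.** *Every fit with $t\le s_0$ has $k\ge1$, $m=o(k)$ and $\Delta\lesssim k$. On a subevent of $\mathcal G$ whose probability tends to one, all these fits satisfy $\Delta\le(2+o(1))k$.*

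*Proof.* Write $\mu=\mu(t)$ and $\tau=\max(t,1)$. We claim that
$$
|\xi|_2^2\asymp\mu/\tau^2,\qquad|\xi|_4^4\lesssim\mu/\tau^4,\qquad t|b^\circ|_1\le(1+o(1))\mu. \tag{2.17}
$$
For $l=1,2,4$, use
$$
\sum_j\omega_j\xi_j^l=\int_t^\infty l(s-t)^{l-1}\sum_j\omega_j1(|z_j|>s)\,ds .
$$
On $[t,s_1]$, Lemma 2.3(b) and (2.7) give the three upper bounds. For the third, use $\int_t^\infty\pi_j(s)\,ds\le h_j\pi_j(t)/t$.

Beyond $s_1$ the count is at most $2Lu^2$, and beyond $s_2+\eta$ it is zero. Put $\nu=\mu/(Lu^2)\ge u^4$. By (2.7), $s_2+\eta-t\lesssim(u+\log\nu)/\tau$. This part of the integral is thus
$$
\lesssim\mu\tau^{-l}(u+\log\nu)^l/\nu,
$$
which is $O(\mu\tau^{-l})$ for $l\le4$ and $o(\mu/\tau)$ for $l=1$. For the lower bound in (2.17), apply Lemma 2.3(b) at the level $t+1/\tau\le s_1$.

By (2.14), $|\xi|_2^2\lesssim|\xi_F|_2^2\le\sqrt k\,|\xi|_4^2$, so $k\gtrsim\mu$. By (2.2), $m\lesssim\mu/L=o(k)$. By (2.3),
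$$
\Delta\le2z'b\le2t|b|_1+2|\xi|_2|b|_2\le2t|b|_1+O(\mu/\tau^2). \tag{2.18}
$$
Since $t|b|_1\le t\sqrt k\,|b|_2\lesssim\sqrt{k\mu}$, we obtain $\Delta\lesssim k$.

Admissibility gives $\mu\lesssim k\le pD=o(p^2)$. Hence $t\ge t_0$ for a deterministic $t_0\to\infty$. Assume (2.8) for this $t_0$.

If $\rho_j\neq0$, then $|Z_j|>(1-\delta)t$ or $|v_j|>\delta t/2$. Also $v_j^2\lesssim\sum_{i\ne j}|H_{ij}|\xi_i^2$, and $\xi_i>0$ implies $|Z_i|>(1-\delta)t$. The Cauchy–Schwarz inequality gives
$$
|\rho|_2^2\lesssim|\xi|_4^2\,Y((1-\delta)t)^{1/2}+|v|_4^4/t^2,\qquad|B^\sharp|_2^2\lesssim|B^\circ|_4^4/t^2 .
$$
Since $|v|_4+|B^\circ|_4\lesssim|\xi|_4$, both quantities are $o(\mu/t^2)$. So is $|R|_2^2$. By (2.15), $|b-b^\circ|_2=o(\sqrt\mu/t)$.

For fixed $\varepsilon>0$, at least $(e^{-c'\varepsilon}-o(1))\mu$ indices have $\xi_j>\varepsilon/t$. Only $o(\mu)$ of them can have $b_j=0$. Letting $\varepsilon\downarrow0$ shows that $k\ge(1-o(1))\mu$. Finally,
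$$
t|b|_1\le t|b^\circ|_1+t\sqrt k\,|b-b^\circ|_2\le(1+o(1))k,
$$
and (2.18) completes the proof. ∎

The remaining range of tuning parameters determines the error probability.

**Lemma 2.7.**

*(a) Every fit $C\ne\tilde C$ with $s_0\le t\le M_1\sqrt L$ has $m=0$, $1\le k\le2k_0$ and $\Delta\le2\Xi_k+o(k)$.*

*(b) For each fixed $l\geq1$, some fit has $m=0$, $k\le l$ and $\Delta=2\Xi_l+o(1)$.*

*Proof.* Let $s_0\le t\le M_1\sqrt L$. Then $\xi$ has at most $2k_0$ nonzero entries, each $O(u/\sqrt L)$. By (2.14),
$$
|B|_2^2\lesssim\min(k,k_0)u^2/L\le u^8 .
$$
In particular, $k=0$ forces $C=\tilde C$. Also $\epsilon_C\lesssim(d\sqrt L+u^4)/\sqrt n$, so (2.6) gives $|R|_2=o(L^{-1/2})$ and $\epsilon_C|B|_2^2=o(k)$.

Next, $|B^\circ|_\infty+|v|_\infty\lesssim u/\sqrt L=o(t)$. Thus $B^\sharp=0$, and $\rho$ is supported on
$$
J^*=\{j:|Z_j|>(1-\delta)s_0\}.
$$
Lemma 2.3(c) gives $\sum_{j\in J^*}|v_j|=o(L^{-1/2})$. By (2.15),
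$$
|B-B^\circ|_2=o(L^{-1/2}). \tag{2.19}
$$
Hence $|B|_\infty=o(t)$ and $m=0$.

If $j\in F$ and $\xi_j=0$, then $t=|g_j|=|z_j-v_j|+o(L^{-1/2})$. This implies first that $j\in J^*$, and then that $|z_j|\ge t-o(L^{-1/2})$. If $j\notin F$, (2.19) gives $\xi_j=o(L^{-1/2})$. Therefore
$$
\{j:|Z_j|>t+\eta\}\subseteq F\subseteq\{j:|Z_j|>t-\eta\}. \tag{2.20}
$$
By Lemma 2.3(b), $k\le2k_0$.

Suppose $k\ge1$. The matrix $B-Vb=(B-B^\circ)-V(b-b^\circ)$ is supported on $S$, where $\Gamma Vb$ vanishes, and its Frobenius norm is $o(1)$. Since $F\subseteq J^*$,
$$
\tfrac12\langle B,\Gamma B\rangle=b'Hb+o(1)=\sum_{j\in F}h_jb_j^2+o(1).
$$
We have $2z_jb_j^\circ-h_j(b_j^\circ)^2=(z_j^2-t^2)_+/h_j$. Replacing $b^\circ_j$ by $b_j$ on the left, or $z_j$ by $Z_j$ on the right, changes the value by $o(1)$. Thus (2.3) becomes
$$
\Delta=\sum_{j\in F}(Z_j^2-t^2)_+/h_j+o(k). \tag{2.21}
$$
This is also true for $k=0$. By (2.20), $T_{k+1}\le t+\eta$, and (a) follows.

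For (b), take $t=T_{l+1}+2\eta$, which lies in $[s_0,M_1\sqrt L]$. By (2.20), any fit at this $t$ has $F\subseteq J_l$, and each $j\in J_l\setminus F$ contributes $o(1)$ to $\Xi_l$. Then (2.21) gives $\Delta=2\Xi_l+o(1)$.

It remains to show that a fit exists at this $t$. Minimize the convex function $Q^\circ(C)=\mathcal L(C)+2\lambda\sum_{j\in J}|C_j|$ over the ball $|B|_2\le u^5$, on which $\epsilon_C=o(1)$. On the boundary, (2.3) and $|\xi|_2\lesssim u^4$ give
$$
n\{Q^\circ(C)-Q^\circ(\tilde C)\}\ge c|B|_2^2-2|\xi|_2|b|_2>0 .
$$
The minimizer is therefore interior, and it satisfies (2.16) with $r=0$. The derivations of (2.14), (2.15), (2.19) and (2.20) apply to it unchanged. It thus has at most $l$ false edges, with entries below $\lambda$ in absolute value, and its true-edge entries exceed $\max(a,3K^2)\lambda$ in absolute value. Near this matrix $Q_\lambda-Q^\circ$ is constant, so it is a local minimizer of $Q_\lambda$. It passes the filter and has degree at most $d+l\le D$, so it is admissible. ∎

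We can now prove the main result.

**Theorem 2.8.** *Assume (C1)–(C4), and let $q(\alpha)$ be the smallest positive root of $q=e^{-\alpha(1-q)/2}$.*

*(a) If $\alpha=o(\log p)$ and $d^2(\log p)^3(\alpha+\log\log p)^{14}=o(n)$, then*
$$
P_{\rm err}=(1+o(1))\,q(\alpha).
$$

*(b) If $\alpha\to\infty$ and $d^2(\log p)^3(\log\log p)^{14}=o(n)$, then $P_{\rm err}\to0$.*

*In particular, BIC is consistent under the dimension condition in (b). If $\log p/\log n\to\infty$ and $d^2(\log p)^3(\log n)^{14}=o(n)$, its error probability is $(1+o(1))n^{-1/2}$.*

*Proof.* We first record the classical ruin formula
$$
\Pr(\Xi_k^\infty>Ak/2\text{ for some }k\ge1)=q(A),\qquad A\ge0. \tag{2.22}
$$
For $A\le2$, the walk $\Xi_k^\infty-Ak/2$ is nondegenerate with nonnegative drift, and both sides equal one. For $A>2$, put $q=q(A)<1$. Then $\exp\{(1-q)(\Xi_k^\infty-Ak/2)\}$ is a martingale with mean one. It tends to zero and is at most one until the walk first becomes positive. The overshoot at that time is standard exponential, so the martingale then has conditional mean $1/q$. Optional stopping gives (2.22).

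The function $q$ is positive and continuous. Its defining equation gives $q(A)\sim e^{-A/2}$ as $A\to\infty$.

Take $u=\alpha+\log L$ for (a) and $u=\log L$ for (b), so that (2.6) holds. On $\mathcal G$, the matrix $\tilde C$ is a fit, and it minimizes $IC$ among matrices with graph $G_T$. Selection therefore succeeds if every other fit has larger $IC$, and fails if some fit has smaller $IC$. For (a), passing to subsequences, we may assume that $\alpha\to\infty$ or $\alpha\to A<\infty$.

*Diverging charge.* By (2.2) and Lemmas 2.2 and 2.6, fits other than $\tilde C$ with $t\ge M_1\sqrt L$ or $t\le s_0$ have larger $IC$. By Lemma 2.7(a), failure on $\mathcal G$ then requires
$$
\Xi_k\ge(\alpha/2-o(1))k\qquad\text{for some }1\le k\le2k_0. \tag{2.23}
$$
Apply Lemma 2.4(a) to all $k$. This gives $P_{\rm err}\lesssim\alpha e^{-\alpha/2}+e^{-u}\to0$, which proves (b).

For (a), use Lemma 2.4(b) when $k=1$. Then
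$$
P_{\rm err}\le(1+o(1))e^{-\alpha/2}+\sum_{k\ge2}(c'\alpha e^{-\alpha/2})^k+O(e^{-u})=(1+o(1))e^{-\alpha/2}.
$$
Conversely, Lemma 2.7(b) with $l=1$ shows that selection fails on $\mathcal G$ if $\Xi_1\ge\alpha/2+\varepsilon_n$, for a suitable $\varepsilon_n\to0$. Lemma 2.4(b) gives the matching lower bound.

*Bounded charge.* Let $\alpha\to A$. For each fixed $l$, Lemmas 2.7(b) and 2.4(c) give
$$
\liminf P_{\rm err}\ge\Pr(\Xi_k^\infty>Ak/2\text{ for some }k\le l).
$$
By (2.22), $\liminf P_{\rm err}\ge q(A)$. This finishes the case $A\le2$.

If $A>2$, the second part of Lemma 2.6 excludes all fits with $t\le s_0$, with probability tending to one. Apart from an event of vanishing probability, failure again requires (2.23). By Lemma 2.4(a) and (c), for some $\varrho<1$ and every $l$,
$$
\limsup P_{\rm err}\le\Pr(\Xi_k^\infty\ge Ak/2\text{ for some }k\le l)+\sum_{k>l}\varrho^k .
$$
Letting $l\to\infty$ gives $\limsup P_{\rm err}\le q(A)$. ∎

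## 3. Examples and the Role of the Conditions

The conditions place no restriction on the shape of a bounded-degree graph. Suppose that $\|C_0-I\|_\infty\le1/5$. Then $\|\Sigma-I\|_\infty\le1/4$ and $\|\Gamma-I\|_\infty\le9/16$, so (C1) holds. Condition (C4)(i) holds for every $a>2$. If $d$ is bounded, $\theta$ is bounded away from zero and $\log p\asymp n^{0.3}$, we may take $D=\lceil\log n\rceil$ and $\lambda_{\max}=n^{-1/4}$. BIC then errs with probability $(1+o(1))n^{-1/2}$ on chains, lattices and expanders alike.

The constant in (C4)(i) cannot be improved in a result that covers all local minimizers.

**Proposition 3.1.** *Let $C_0=\gamma I$, with $\gamma$ fixed and $\gamma^2>a$, and do not use the filter. Assume (C2), (C3), the dimension condition of Theorem 2.8(b), and $\alpha\le(4-\varepsilon)\log p$ for some $\varepsilon>0$. With probability tending to one, some $Q_\lambda$ with $\lambda\le\lambda_{\max}$ has a local minimizer with one edge whose $IC$ is smaller than that of every diagonal matrix.*

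*Proof.* Here $z_j=-\sqrt n\bar A_j$ and $h_j=\gamma^{-2}$. Let $j\in J$ maximize $|\bar A_j|$, and put $\lambda=|\bar A_j|$. Take $u=\log L$ and work on $\mathcal G$. Then $\lambda\le\lambda_{\max}$, and Lemma 2.3(b) gives $n\lambda^2\ge s_0^2=(4+o(1))L/\gamma^2$.

Let $C$ be the inverse of the matrix that keeps only the diagonal of $\bar A$ and the pair $j$. Then $|C_j|=(1+o(1))\gamma^2\lambda>a\lambda$. The matrix $C$ satisfies the optimality conditions of the convex function $\mathcal L+2\lambda\sum_{i\in J\setminus\{j\}}|C_i|$, which differs from $Q_\lambda$ by a constant near $C$. Hence $C$ is a local minimizer. If $\hat r$ is the sample correlation of the pair $j$, then
$$
\Delta=-n\log(1-\hat r^2)\ge(4-o(1))L>\alpha .
$$
This proves the claim. ∎

The matrix just constructed is the maximum likelihood estimate for a one-edge graph. The same calculation therefore explains why criteria based on maximized likelihoods need a charge of order $\log p$. With a large enough charge of that order, (C3) and (C4) can be dropped.

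**Proposition 3.2.** *Assume (C1) and (C2). If $\alpha\to\infty$ and $\alpha\ge M\log p$, then $P_{\rm err}\to0$ for every $a>2$.*

*Proof.* Apply Section 2.2 with $L=\alpha/M$. By Lemma 2.2, $\tilde C$ is a fit. For every fit, (2.3) gives
$$
\Delta\le2|z|_\infty\sqrt k\,|B|_2-2c|B|_2^2\le c'kL-c|B|_2^2 .
$$
Also $\alpha m\lesssim|B|_2^2/M^2$. For large $M$, the difference in (2.2) is positive unless $B=0$. ∎

Taking a fixed model, $D=p-1$, $\alpha=\log n$ and $\log n/\sqrt n<\lambda_{\max}\to0$ gives the SCAD theorem of Gao et al. (2009).

## 4. Conclusion

When the criterion is evaluated at the SCAD estimate, the gains in log-likelihood from successive false edges behave like a random walk with standard exponential steps. The error probability is asymptotically the probability that this walk crosses the line of slope $\alpha/2$. For BIC this yields consistency far beyond $p=n$, and the exact rate $n^{-1/2}$ in superpolynomial dimension.

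The results are asymptotic, and we have not optimized the exponent $14$. We have not treated the adaptive LASSO. For polynomially growing $p$, Theorem 2.8 proves that BIC is consistent but does not identify its exact error rate.
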